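# First-order regret bounds without truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms whose regret scales with the loss $L_T^*$ of the best action are usually built by altering a classical algorithm: one truncates its perturbations, biases its loss estimates, or changes its regularizer or sampling rule. We show that exponential weights, the Tsallis-entropy forecaster and follow the perturbed leader need none of these changes. In particular, plain Exp3 has regret $O(\sqrt{dL_T^*\log d}+d\log d+d\log^*T)$. The analysis also yields new rates. On a fixed undirected feedback graph with independence number $\alpha$, we obtain $O(\sqrt{\alpha L_T^*\log(ed/\alpha)}+\alpha\log(dT))$, whose leading term is minimax optimal up to a constant. For combinatorial semi-bandits with actions of size $m$, plain follow the perturbed leader improves on the guarantee of its truncated variant FPL-TrIX by a factor of order $\sqrt{m/\log(em)}$.

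**Keywords:** online learning, semi-bandit feedback, feedback graphs, first-order bounds, exponential weights, follow the perturbed leader

## 1 Introduction

A router sends one packet per round through a network. Afterwards it learns which links on the chosen path were congested, and perhaps the state of some nearby links. If one path is almost never congested, the router should pay little for finding it, however long it runs and however bad the other paths are.

Formally, a decision set $\mathcal S\subseteq\{0,1\}^d$ contains $N$ actions, each using at most $m\le d$ components. We assume that $d,N\ge2$ and that every component is used by some action. An oblivious environment fixes losses $\ell_1,\dots,\ell_T\in[0,1]^d$. In round $t$ the learner draws $V_t\in\mathcal S$ and pays $V_t^\top\ell_t$. If $v_*$ is a best action in hindsight and $L_T^*$ is its total loss, the regret is
$$R_T=\sum_{t=1}^TV_t^\top\ell_t-L_T^*.$$

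Feedback is governed by a fixed, known, undirected graph on the components, with independence number $\alpha$. Let $\mathcal N_i$ consist of $i$ and its neighbors. The learner sees $\ell_{t,i}$ when $V_t$ uses a component of $\mathcal N_i$. The graph without edges gives *semi-bandit* feedback. Taking $\mathcal S$ to be the unit vectors gives *bandits with a feedback graph* (Mannor and Shamir, 2011), and making both choices gives the multi-armed bandit.

Three classical algorithms achieve regret of order $\sqrt T$ in these problems. The first is exponential weights, known in its various settings as Exp3, Exp2 and Exp3-SET (Auer et al., 2002; Audibert et al., 2014; Alon et al., 2017). The second is the Tsallis-entropy forecaster INF (Audibert and Bubeck, 2009; Eldowa et al., 2023). The third is follow the perturbed leader, or FPL (Kalai and Vempala, 2005; Neu and Bartók, 2013).

A *first-order* bound replaces $T$ by $L_T^*$, and each of the three algorithms has been altered to obtain one. Allenberg et al. (2006) stop playing arms of small probability. Neu (2015) truncates the perturbations of FPL and biases its estimates by implicit exploration. The resulting algorithm, FPL-TrIX, has a bound with leading term $m\sqrt{dL_T^*\log(ed/m)}$. Later work uses a log-barrier (Foster et al., 2016; Wei and Luo, 2018; Pogodin and Lattimore, 2019), freezes poorly observed arms (Lykouris et al., 2018), or samples from the solution of a fixed-point equation (Zhang, 2026; Zhang et al., 2026).

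Neu (2015, Section 6) remarks that truncation can be dropped at an additive cost of order $\log T$, while implicit exploration remains essential to his argument. We ask what happens when *both* are dropped.

It turns out that all three algorithms already have first-order regret. Let $\log^*T$ be the number of times the natural logarithm must be applied to $T$ to reach a value at most one, and put
$$\kappa=\min\{d,m\alpha\},\qquad H_T=\min\{d(2\log^*T+1),\ \kappa\log(dT)+1\},$$
$$D=\log(ed/m),\qquad M=1+\lceil\log_2m\rceil.$$
With unbiased estimates and a suitable constant learning rate, we prove the following bounds on $\mathbb E[R_T]$. Exponential weights, on any decision set and any graph, achieves
$$O\Big(\sqrt{\kappa L_T^*\log N}+\kappa\log(dN)+H_T\Big).\tag{1}$$
INF, for bandits with a feedback graph, achieves
$$O\Big(\sqrt{\alpha L_T^*\log(ed/\alpha)}+\alpha\log(dT)\Big).\tag{2}$$
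FPL, for semi-bandits on any decision set, achieves
$$O\Big(\sqrt{mdMDL_T^*}+mdMD+d\log^*T\Big).\tag{3}$$
A restarting rule gives the same bounds without knowledge of $L_T^*$ or $T$.

For feedback graphs, Lykouris et al. (2018) and Lee et al. (2020) left open whether a rate of $\sqrt{\alpha L_T^*}$ is possible. Zhang et al. (2026) answered this with the bound
$$O\Big(\sqrt{\alpha L_T^*\log d\,\log(dT)}+\alpha\log d\,\log(dT)\Big),$$
which also covers directed graphs. On undirected graphs, (2) improves both terms, and its leading term is optimal. Indeed, Chen et al. (2024) show that on a disjoint union of cliques of sizes $n_1,\dots,n_\alpha$, the minimax regret for large $T$ is $\Theta\big(\sqrt{T\sum_k\log(n_k+1)}\big)$. Taking nearly equal cliques and using $L_T^*\le T$ shows that, for every $d$ and $\alpha$, at most a constant factor can be gained. For $\alpha=d$ this leading term was obtained by Zhang (2026), whose modified algorithm has no dependence on $T$. To our knowledge, (1) is the first first-order bound in terms of $\alpha$ for combinatorial actions.

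For semi-bandits, (3) addresses a weakness noted by Neu (2015). Since $L_T^*$ can be of order $mT$, his first-order bound can exceed the worst-case bound $m\sqrt{dTD}$ of FPL by a factor $\sqrt m$. For the leading term of (3), this factor is at most $\sqrt M$. We do not claim the best dependence on $m$ among all algorithms. The log-barrier method of Wei and Luo (2018) has leading term $\sqrt{dL_T^*\log T}$, though it solves a convex program over the hull of $\mathcal S$ in each round. The high-probability bound of Lykouris et al. (2018) is quoted by Bubeck and Sellke (2020) as $\widetilde O(\sqrt{(d+m^3)L_T^*})$, which is incomparable with (3).

There are two close precedents for leaving an algorithm essentially unchanged. Exp3Light (Stoltz, 2005) is a version of Exp3 whose first-order bound grows linearly in $d$. Bubeck and Sellke (2020) prove Bayesian first-order bounds for ordinary Thompson sampling.

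## 2 The main idea: Letting the loss estimates drift apart

We first explain the argument informally for Exp3. Suppose arm $i$ has probability $q_{t,i}$ and is played, so that its loss estimate is $\hat\ell_{t,i}=\ell_{t,i}/q_{t,i}$. The usual analysis charges at most $\eta\hat\ell_{t,i}$ for this round and arrives at
$$\frac{\log d}{\eta}+\eta\sum_{i=1}^d\hat L_{T,i},$$
where $\hat L_t=\sum_{s\le t}\hat\ell_s$. Neu (2015), building on Allenberg et al. (2006), controls this expression by forcing every $\hat L_{T,i}$ to stay within $\widetilde O(1/\eta)$ of the smallest one. Unbiased estimates cannot have this property in general, as one sees by taking expectations.

However, the charge for a round can also be bounded by the loss $\ell_{t,i}\le1$ actually paid. Consider the threshold $\eta\min_j\hat L_{T,j}+\log(1/\eta)$. Until $\eta\hat L_{t,i}$ reaches it, the usual charges for arm $i$ add up to about the threshold itself. Once $\eta\hat L_{t,i}$ exceeds it by $y$, the arm has probability at most $\eta e^{-y}$. One further unit of observed loss then moves $y$ to at least $y+e^y$. After about $\log^*T$ such moves, the probability is below $1/T$. Thus the estimates of bad arms do run away, but so quickly that the learner pays almost nothing on the way.

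Two more ideas are needed in general. With side observations, we charge each component for the weight it loses, relative to the weight of the actions that reveal it. Since weights only decrease, these charges can be summed along independent sets. For FPL, we rank the components of the played action by estimated loss. The component of rank $k$ accounts for at most a $1/k$ fraction of the action's total, which turns a factor $m$ into $\log m$. Bubeck and Sellke (2020) use a related ranking of the components of the optimal action.

## 3 The algorithms: Three forecasters with unbiased estimates

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$. Let $O_{t,i}$ indicate that $\ell_{t,i}$ is observed, and define
$$p_t(u)=\mathbb P_t[V_t=u],\qquad q_{t,i}=\mathbb E_t[V_{t,i}],\qquad o_{t,i}=\mathbb E_t[O_{t,i}]\ge q_{t,i}.$$
All three algorithms follow one template.

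> **Algorithm 1.** *Parameter:* $\eta\in(0,1]$. *Initialization:* $\hat L_0=0$. For $t=1,\dots,T$:
> 1. Draw $V_t$ from a distribution determined by $\eta\hat L_{t-1}$.
> 2. Observe the feedback and form $\hat\ell_t\ge0$ with $\mathbb E_t[\hat\ell_t]=\ell_t$.
> 3. Set $\hat L_t=\hat L_{t-1}+\hat\ell_t$.

We describe each algorithm together with a potential $\Phi$ and a constant $A$ used in its analysis.

**Exponential weights** takes $p_t(u)\propto\exp(-\eta u^\top\hat L_{t-1})$ and $\hat\ell_{t,i}=\ell_{t,i}O_{t,i}/o_{t,i}$. Here
$$\Phi(L)=-\frac1\eta\log\sum_{u\in\mathcal S}e^{-\eta u^\top L},\qquad A=\log N.$$

**INF** applies when $\mathcal S$ is the set of unit vectors, and uses the same estimates. Let $r=2+\log(d/\alpha)$ and
$$F(p)=-\frac{r^2\alpha^{-1/r}}{r-1}\sum_ip_i^{1-1/r},\qquad \Phi(L)=\min_p\Big\{p^\top L+\frac{F(p)}\eta\Big\},\qquad A=2er,$$
where the minimum is over the probability simplex. The distribution $q_t$ is the minimizer for $L=\hat L_{t-1}$.

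**FPL** applies to semi-bandit feedback. It draws $Z_t$ with independent standard exponential components and plays $V_t=\arg\min_{u\in\mathcal S}u^\top(\eta\hat L_{t-1}-Z_t)$. Here
$$\Phi(L)=\mathbb E\min_{u\in\mathcal S}u^\top(L-Z/\eta),\qquad A=mD.$$
The estimates are $\hat\ell_{t,i}=\ell_{t,i}V_{t,i}K_{t,i}$. One may take $K_{t,i}=1/q_{t,i}$. Alternatively, one may draw fresh independent copies of $V_t$ and let $K_{t,i}$ be the index of the first copy that uses $i$. This is the geometric resampling of Neu and Bartók (2013) without a cap. It is needed only for components of $V_t$, so a round takes at most $d+1$ linear optimizations in expectation. In either case, $K_t$ is conditionally independent of $V_t$ and
$$\mathbb E_t[K_{t,i}]=1/q_{t,i},\qquad \mathbb E_t[K_{t,i}^2]\le2/q_{t,i}^2.\tag{4}$$

### 3.1 Some basic properties

Define the *gap* of round $t$ as
$$\delta_t=q_t^\top\hat\ell_t-\Phi(\hat L_t)+\Phi(\hat L_{t-1}).$$
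Our first lemma is standard.

**Lemma 1.** *For each algorithm, every $v\in\mathcal S$ and every stopping time $\tau\le T$,*
$$\mathbb E\sum_{t\le\tau}(V_t-v)^\top\ell_t\le\frac A\eta+\mathbb E\sum_{t\le\tau}\delta_t.$$

*Proof.* In each case $\Phi(L)\le v^\top L$. We also have $\Phi(0)\ge-A/\eta$. For exponential weights this is an equality. For INF it follows from $\min F=-\frac{r^2}{r-1}(d/\alpha)^{1/r}\ge-2er$. For FPL, take expectations in $\max_uu^\top Z\le mc+\sum_i(Z_i-c)_+$ with $c=\log(d/m)$.

Telescoping now gives $\sum_{t\le\tau}(q_t-v)^\top\hat\ell_t\le A/\eta+\sum_{t\le\tau}\delta_t$. The claim follows because the event $\{\tau\ge t\}$ is determined before round $t$, and $(q_t-v)^\top\hat\ell_t$ has the same conditional mean as $(V_t-v)^\top\ell_t$. ∎

The next lemma takes the place of keeping the estimates close. Given positive weights $w_t(u)$ on $\mathcal S$, write
$$W_t=\sum_uw_t(u),\qquad W_{t,i}=\sum_{u:\,u_i=1}w_t(u),\qquad U_{t,i}=\sum_{u\text{ uses some }j\in\mathcal N_i}w_t(u).$$
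Part (a) is essentially the one-round inequality of Mannor and Shamir (2011). Part (b) is its counterpart for a whole trajectory.

**Lemma 2.** *Suppose that $w_0(u)\ge w_1(u)\ge\dots\ge w_T(u)>0$ for all $u$.*

*(a) For each $t$, $\sum_iW_{t,i}/U_{t,i}\le\kappa$.*

*(b) For each $z\in(0,W_0]$,*
$$\sum_{(t,i):\,U_{t-1,i}\ge z}\frac{W_{t-1,i}-W_{t,i}}{U_{t-1,i}}\le\kappa\Big(1+\log\frac{W_0}z\Big).$$

*Proof.* We use $W_{t,i}\le U_{t,i}\le W_0$ and $\sum_{j\in\mathcal N_i}W_{t,j}\le mU_{t,i}$. Any ordered set of components can be split into groups greedily: select the first remaining component, and remove it together with its remaining neighbors. The selected components are pairwise nonadjacent, so there are at most $\alpha$ groups.

For (a), order the components by increasing $U_{t,i}$. The group of a selected $i$ contributes at most $\sum_{j\in\mathcal N_i}W_{t,j}/U_{t,i}\le m$, so the sum is at most $m\alpha$. It is also at most $d$.

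For (b), we claim that for every $x>0$,
$$S(x):=\sum_{(t,i):\,U_{t-1,i}\le x}(W_{t-1,i}-W_{t,i})\le\kappa x.$$
Let $s_i$ be the first $s\in\{0,\dots,T-1\}$ with $U_{s,i}\le x$, and discard the components for which there is none. Telescoping gives $S(x)\le\sum_iW_{s_i,i}$, which is at most $dx$. Now form groups in order of increasing $s_i$. Every $j$ in the group of a selected $i$ has $s_j\ge s_i$, and hence $W_{s_j,j}\le W_{s_i,j}$. The group therefore contributes at most $mU_{s_i,i}\le mx$, which proves the claim.

For $U\in[z,W_0]$ we have $1/U=1/W_0+\int_z^{W_0}\mathbb 1\{U\le x\}x^{-2}\,dx$. Hence the sum in (b) is at most
$$\frac{S(W_0)}{W_0}+\int_z^{W_0}\frac{S(x)}{x^2}\,dx\le\kappa+\kappa\log\frac{W_0}z.\qquad∎$$

The last lemma counts the cost of a runaway estimate.

**Lemma 3.** *Let $y_0\le y_1\le\dots\le y_T$ be real numbers. For every interval $I$ and every $c\ge0$,*
$$\sum_{t:\,y_{t-1}\in I}\min\{1,c(y_t-y_{t-1})\}\le1+c|I|.\tag{5}$$
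*Moreover,*
$$\sum_{t:\,0\le y_{t-1}<\log T}\min\{1,e^{-y_{t-1}}(y_t-y_{t-1})\}\le2\log^*T.\tag{6}$$

*Proof.* The indices in (5) are consecutive. The last contributes at most one, and the increments of the others add up to at most $|I|$. For (6), let $a_0=0$ and $a_{k+1}=e^{a_k}$. The intervals $[a_k,a_{k+1})$ with $0\le k<\log^*T$ cover $[0,\log T)$. By (5) with $c=e^{-a_k}$, each contributes at most two. ∎

## 4 Regret bounds

All our upper bounds come from the following theorem, which is proved in Section 5.

**Theorem 4.** *For each algorithm and each $\eta\in(0,1]$, the learner can compute at the end of round $t$ a number $g_t\in[0,B]$ such that $\mathbb E_t[\delta_t]\le\mathbb E_t[g_t]$ and*
$$\mathbb E\sum_{t=1}^Tg_t\le B\Big(\eta L_T^*+2\log\frac1\eta\Big)+C.$$
*The constants are as follows.*

| Algorithm | $A$ | $B$ | $C$ |
|---|---|---|---|
| Exponential weights | $\log N$ | $\kappa$ | $\kappa\log(eN)+H_T$ |
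| INF | $2er$ | $2\alpha$ | $2er\alpha+\alpha\log(edT)+1$ |
| FPL | $mD$ | $24dM$ | $96mdMD+8d(4\log^*T+1)$ |

**Corollary 5.** *With $\eta=\min\{1,\sqrt{A/(BL_T^*)}\}$,*
$$\mathbb E[R_T]\le2\sqrt{ABL_T^*}+A+B\log\Big(1+\frac{BL_T^*}A\Big)+C.$$
*Moreover,*
$$\mathbb E[R_T]=O\Big(\sqrt{ABL_T^*}+A+B\log(2B)+C\Big),\tag{7}$$
*and the bounds (1), (2) and (3) hold.*

*Proof.* Lemma 1 and Theorem 4 give
$$\mathbb E[R_T]\le A/\eta+\eta BL_T^*+2B\log(1/\eta)+C.$$
Substituting $\eta$ proves the first claim. For (7), use $B\log(1/\eta)\le B\log B+1/\eta$ and $A\ge\log2$. Inserting the constants gives (1) and (2). It also gives (3), because $\log(dM)=O(mD)$. ∎

For Exp3, the first bound reads
$$\mathbb E[R_T]\le2\sqrt{dL_T^*\log d}+O\big(d\log(d+L_T^*)+d\log^*T\big).$$

This choice of $\eta$ depends on $L_T^*$. To remove the dependence, we put a budget on the gaps, as van Erven et al. (2011) do under full information. In phase $k=0,1,\dots$, the learner runs a fresh copy of the algorithm with $\eta=2^{-k}$. The phase ends as soon as its sum of $g_t$ exceeds $2^kA$.

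**Theorem 6.** *With this restarting rule, each of the three algorithms satisfies (7) for every $T$.*

*Proof.* Let $\pi_k$ be the probability that phase $k$ starts by round $T$. Given the history at its start, the phase is a stopped run on a suffix of the loss sequence. On this suffix the best action loses at most $L_T^*$.

The sum of $g_t$ over the phase is at most $2^kA+B$. Applying Lemma 1 to $v_*$ in each phase gives
$$\mathbb E[R_T]\le\sum_{k\ge0}\pi_k(2^{k+1}A+B).$$
Since $C$ is nondecreasing in the horizon, Theorem 4 and Markov's inequality give
$$\pi_{k+1}\le\pi_k\cdot\frac{B(2^{-k}L_T^*+2k)+C}{2^kA}.$$
Let $k_0\ge1$ be the least integer such that this fraction is at most $1/4$ for all $k\ge k_0$. Requiring each of its three terms to be at most $1/12$ shows that $2^{k_0}A$ is bounded by the right side of (7). We also have $\pi_{k_0+j}\le4^{-j}$ and $8k_0B\le2^{k_0}A$. Therefore
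$$\mathbb E[R_T]\le6\cdot2^{k_0}A+(k_0+2)B\le7\cdot2^{k_0}A.\qquad∎$$

## 5 The proof of Theorem 4

We use two consequences of unbiasedness. The first is $\mathbb E[v_*^\top\hat L_T]=L_T^*$. The second is that, for every $i$ and $\theta>0$,
$$\mathbb E\sum_{t=1}^Tq_{t,i}\hat\ell_{t,i}\mathbb 1\{q_{t,i}\le\theta\}\le\theta T.\tag{8}$$

For exponential weights and INF, we will define $\tilde q_{t,i}\in(0,q_{t,i}]$ as the value of $q_{t,i}$ after the update but before renormalization. We then set
$$g_{t,i}=(q_{t,i}-\tilde q_{t,i})\hat\ell_{t,i},\qquad g_t=\sum_ig_{t,i}.$$
It follows that
$$g_{t,i}\le\frac{q_{t,i}-\tilde q_{t,i}}{o_{t,i}}\qquad\text{and}\qquad g_{t,i}\le q_{t,i}\hat\ell_{t,i}\le1.\tag{9}$$
Lemma 2(a), applied to the weights $p_t$, gives $0\le g_t\le\kappa\le B$.

### 5.1 Exponential weights

Let $w_t(u)=\exp(-\eta u^\top\hat L_t)$. These weights are nonincreasing, and $q_{t,i}=W_{t-1,i}/W_{t-1}$ and $o_{t,i}=U_{t-1,i}/W_{t-1}$. Put $\tilde q_{t,i}=W_{t,i}/W_{t-1}$. Using $-\log x\ge1-x$ and then $1-e^{-y}\ge ye^{-y}$, we get
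$$\Phi(\hat L_t)-\Phi(\hat L_{t-1})\ge\sum_up_t(u)\frac{1-e^{-\eta u^\top\hat\ell_t}}\eta\ge\sum_up_t(u)e^{-\eta u^\top\hat\ell_t}\,u^\top\hat\ell_t=\tilde q_t^\top\hat\ell_t.$$
Thus $\delta_t\le g_t$.

Fix $\theta\in(0,1]$, and call a pair $(t,i)$ *light* if $U_{t-1,i}<\theta W_T$. By (9), $g_{t,i}\le(W_{t-1,i}-W_{t,i})/U_{t-1,i}$. Since $W_0=N$ and $W_T\ge\exp(-\eta v_*^\top\hat L_T)$, Lemma 2(b) gives, on every realization,
$$\sum_{(t,i)\text{ not light}}g_{t,i}\le\kappa\Big(\eta v_*^\top\hat L_T+\log\frac{eN}\theta\Big).\tag{10}$$

We bound the light pairs in two ways. First take $\theta=1/(dT)$. Light pairs have $q_{t,i}<\theta$, so by (8) and (9) they contribute at most one in expectation.

Next take $\theta=\eta$. Fix $i$ and let $y_t=\log(\eta W_T/W_{t,i})$. Then $y_t-y_{t-1}\ge\eta\hat\ell_{t,i}$ and $q_{t,i}\le\eta e^{-y_{t-1}}$, so
$$g_{t,i}\le\min\{1,e^{-y_{t-1}}(y_t-y_{t-1})\}.$$
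A light pair with $q_{t,i}>1/T$ has $0<y_{t-1}<\log T$. By (6), these pairs contribute at most $2\log^*T$ for each $i$. By (8), the other light pairs contribute at most one in expectation for each $i$.

Taking expectations in (10) and using the better choice of $\theta$ yields
$$\mathbb E\sum_tg_t\le\kappa\big(\eta L_T^*+\log(eN/\eta)\big)+H_T.\qquad∎$$

### 5.2 INF

The optimality conditions give
$$q_{t,i}=\psi(\eta\hat L_{t-1,i}-\lambda_t),\qquad \psi(y)=\frac1\alpha\Big(\frac ry\Big)^r,$$
where $\lambda_t<\min_i\eta\hat L_{t-1,i}$ makes the probabilities sum to one. The sequence $\lambda_t$ is nondecreasing and starts at $\lambda_1=-r(d/\alpha)^{1/r}\ge-er$. Hence
$$\lambda_{T+1}-\lambda_1\le\eta v_*^\top\hat L_T+er.\tag{11}$$
Put $\tilde q_{t,i}=\psi(\eta\hat L_{t,i}-\lambda_t)\le q_{t+1,i}$. The definition of $\Phi$ gives $\Phi(\hat L_t)-\Phi(\hat L_{t-1})\ge q_{t+1}^\top\hat\ell_t$, so again $\delta_t\le g_t$.

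As $\lambda$ increases from $\lambda_t$ to $\lambda_{t+1}$, the vector with entries $P_i(\lambda)=\psi(\eta\hat L_{t,i}-\lambda)$ moves from $\tilde q_t$ to $q_{t+1}$. Along the way, $\sum_iP_i\le1$ and
$$\frac{d}{d\lambda}\log P_i=(\alpha P_i)^{1/r}\le\max\{1,\alpha P_i\}.\tag{12}$$
Write $\underline x=\min\{x,1/\alpha\}$ and $\overline x=\max\{x,1/\alpha\}$, and split
$$q_{t,i}-\tilde q_{t,i}=\big(\overline{q_{t,i}}-\overline{\tilde q_{t,i}}\big)+\big(\underline{q_{t,i}}-\underline{\tilde q_{t,i}}\big).$$

For the first part, let $\Psi(q)=\sum_i\log(\alpha\overline{q_i})\ge0$, and note that $\Psi(q_1)=0$. By (12), $\Psi(q_{t+1})-\Psi(\tilde q_t)\le\alpha(\lambda_{t+1}-\lambda_t)$. The first part vanishes unless $q_{t,i}>1/\alpha$, in which case $o_{t,i}\ge\overline{q_{t,i}}$. Using $1-x\le-\log x$ and telescoping, we get
$$\sum_{t,i}\frac{\overline{q_{t,i}}-\overline{\tilde q_{t,i}}}{o_{t,i}}\le\sum_t\big(\Psi(q_t)-\Psi(\tilde q_t)\big)\le\alpha(\lambda_{T+1}-\lambda_1).\tag{13}$$

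For the second part, define the weights $w_t(i)=e^{-\lambda_{t+1}}\underline{q_{t+1,i}}$. By (12), $\log\underline{P_i}$ grows at rate at most one in $\lambda$, so
$$w_t(i)\le e^{-\lambda_t}\underline{\tilde q_{t,i}}\le w_{t-1}(i).$$
Thus Lemma 2 applies to these weights. They satisfy $W_0=e^{-\lambda_1}$ and
$$e^{-\lambda_t}\min\{o_{t,i},1/\alpha\}\le U_{t-1,i}\le e^{-\lambda_t}o_{t,i}.$$
Let $\theta=1/(dT)\le1/\alpha$. Every pair with $o_{t,i}\ge\theta$ has $U_{t-1,i}\ge z:=\theta e^{-\lambda_{T+1}}$. Consequently,
$$\sum_{(t,i):\,o_{t,i}\ge\theta}\frac{\underline{q_{t,i}}-\underline{\tilde q_{t,i}}}{o_{t,i}}\le\sum_{(t,i):\,U_{t-1,i}\ge z}\frac{w_{t-1}(i)-w_t(i)}{U_{t-1,i}}\le\alpha\big(\lambda_{T+1}-\lambda_1+\log(edT)\big).\tag{14}$$

By (8) and (9), the pairs with $o_{t,i}<\theta$ contribute at most one to $\mathbb E\sum_tg_t$. Adding (13) and (14) and using (11), we conclude that
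$$\mathbb E\sum_tg_t\le2\alpha(\eta L_T^*+er)+\alpha\log(edT)+1.\qquad∎$$

### 5.3 FPL

Define the rank of component $i$ in the played action by
$$\rho_{t,i}=\big|\{j:\ V_{t,j}=1,\ \hat L_{t-1,j}\ge\hat L_{t-1,i}\}\big|.$$
Then $\rho_{t,i}\le m$ and $\rho_{t,i}\hat L_{t-1,i}\le V_t^\top\hat L_{t-1}$. Set
$$g_t=4\sum_i\ell_{t,i}V_{t,i}\min\{1,\eta\rho_{t,i}K_{t,i}\},\qquad h_{t,i}=\ell_{t,i}V_{t,i}\min\Big\{1,\frac{\eta\rho_{t,i}}{q_{t,i}}\Big\}.$$
Clearly $0\le g_t\le4m\le B$. We will use that, for $b\ge0$,
$$\tfrac12\min\{1,b/q_{t,i}\}\le\mathbb E_t\min\{1,bK_{t,i}\}\le\min\{1,b/q_{t,i}\}.\tag{15}$$
The upper bound is Jensen's inequality. The lower bound follows from (4) together with $\min\{1,bK\}\ge\min\{1,b/q\}\min\{1,qK\}$ and $\min\{1,x\}\ge x-x^2/4$.

**Lemma 7.** $\mathbb E_t[\delta_t]\le2\,\mathbb E_t\sum_ih_{t,i}\le\mathbb E_t[g_t]\le4\,\mathbb E_t\sum_ih_{t,i}$.

*Proof.* The last two inequalities follow from (15) after conditioning on $V_t$. For the first, we begin with the shifting argument of Kalai and Vempala (2005), in the form used by Neu and Bartók (2013).

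Let $L=\hat L_{t-1}$, let $a\ge0$ be a vector, and let $s\in[0,1]$. Suppose that $u$ is the perturbed leader for $(L,Z)$. It remains the leader when $L$ is replaced by $L+sa$ and each $Z_i$ by $Z_i+\eta sa_iu_i$. This shift multiplies the density of $Z$ by $e^{-\eta su^\top a}$. So $u$ is the leader for $L+sa$ with probability at least $p_t(u)e^{-\eta su^\top a}$. The derivative of $\Phi(L+sa)$ in $s$ is the mean of $u^\top a$ over the leader $u$. Therefore
$$\Phi(L+a)-\Phi(L)\ge\sum_up_t(u)\int_0^1e^{-\eta su^\top a}\,u^\top a\,ds\ge q_t^\top a-\frac\eta2\sum_up_t(u)(u^\top a)^2.$$

Now condition on $V_t$ and let $J=\{i:V_{t,i}=1,\ \eta\rho_{t,i}\le q_{t,i}\}$. Let $a$ agree with $\hat\ell_t$ on $J$ and vanish elsewhere. Since $\Phi$ is nondecreasing in each coordinate,
$$\delta_t\le\sum_{i\notin J}q_{t,i}\hat\ell_{t,i}+\frac\eta2\sum_up_t(u)(u^\top a)^2.$$
The first term has conditional mean $\sum_{i\notin J}h_{t,i}$. Expand the square, order each pair of components by estimated loss, and use $\sum_up_t(u)u_iu_j\le q_{t,j}$. This bounds the second term by
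$$\eta\sum_{i\in J}\ \sum_{j\in J:\,L_j\ge L_i}q_{t,j}\hat\ell_{t,i}\hat\ell_{t,j}.$$
By (4) and Cauchy–Schwarz, $\mathbb E_t[K_{t,i}K_{t,j}]\le2/(q_{t,i}q_{t,j})$. Hence the conditional mean of the last display is at most $2\eta\sum_{i\in J}\ell_{t,i}\rho_{t,i}/q_{t,i}=2\sum_{i\in J}h_{t,i}$. ∎

**Lemma 8.** *For every $i$,*
$$\mathbb E\sum_th_{t,i}\le6M\Big(\eta L_T^*+4mD+2\log\frac1\eta\Big)+2(4\log^*T+1).$$

*Proof.* Put $x_t=\eta\hat L_{t,i}$ and
$$\Lambda_t=\eta v_*^\top\hat L_{t-1}+4mD+2\log(1/\eta),\qquad \Lambda=\Lambda_{T+1}\ge\Lambda_t.$$
The definition of $V_t$ gives $\eta V_t^\top\hat L_{t-1}\le\eta v_*^\top\hat L_{t-1}+\max_uu^\top Z_t$. We have $N\le(ed/m)^m=e^{mD}$ and $\mathbb E[e^{u^\top Z_t/2}]\le2^m\le e^{mD}$. A union bound and Markov's inequality therefore give
$$\mathbb P_t\big[\eta V_t^\top\hat L_{t-1}\ge\Lambda_t+2y\big]\le\eta e^{-y}\qquad\text{for all }y\ge0.\tag{16}$$

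In particular, outside an event of probability at most $\eta$, we have $\rho_{t,i}\le n_t:=\min\{m,\Lambda_t/x_{t-1}\}$, with $n_t=m$ if $x_{t-1}=0$. Thus
$$\mathbb E_t[h_{t,i}]\le\ell_{t,i}c_t,\qquad\text{where }c_t=\min\{q_{t,i},\ \eta(n_t+1)\}.$$
Applying (15) with $b=\ell_{t,i}c_t\le q_{t,i}$ gives $\ell_{t,i}c_t\le2\,\mathbb E_t\min\{1,c_t\hat\ell_{t,i}\}$. It follows that
$$\mathbb E\sum_th_{t,i}\le2\,\mathbb E\sum_t\min\Big\{1,\frac{c_t}\eta(x_t-x_{t-1})\Big\}.\tag{17}$$
We split the sum on the right according to the value of $x_{t-1}$.

If $x_{t-1}<\Lambda$, then $c_t/\eta\le2\min\{m,\Lambda/x_{t-1}\}$. Cover $[0,\Lambda)$ by $[0,\Lambda/m)$ and the intervals $[2^{k-1}\Lambda/m,\,2^k\Lambda/m)$ for $1\le k<M$. By (5), each of these $M$ intervals contributes at most $1+2\Lambda\le3\Lambda$.

If $x_{t-1}\ge\Lambda$, we use $y_t=(x_t-\Lambda)/2$. Since $V_{t,i}=1$ implies $\eta V_t^\top\hat L_{t-1}\ge x_{t-1}$, inequality (16) gives
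$$c_t\le q_{t,i}\le\eta e^{-(x_{t-1}-\Lambda_t)/2}\le\eta e^{-y_{t-1}}.$$
The summand is then at most $2\min\{1,e^{-y_{t-1}}(y_t-y_{t-1})\}$. Among these rounds, those with $q_{t,i}>1/T$ have $y_{t-1}<\log T$, so by (6) they contribute at most $4\log^*T$. By (8), the others contribute at most one in expectation.

The right side of (17) is therefore at most $2(3M\,\mathbb E[\Lambda]+4\log^*T+1)$, as claimed. ∎

Summing Lemma 8 over $i$ and applying Lemma 7 completes the proof of Theorem 4.

## 6 Discussion

**What does truncation buy?** The tuned bound for FPL-TrIX does not depend on $T$ at all, while (1) and (3) retain a small horizon term. The following observation, proved in the Appendix, shows that this term cannot be removed for the plain algorithms.

**Proposition 9.** *Consider a $d$-armed bandit in which one arm always loses $0$ and the others always lose $1$. Run exponential weights or FPL with $\eta\in(0,1]$ and the estimates $\ell_{t,i}V_{t,i}/(q_{t,i}+\gamma)$. If $\gamma=0$, then*
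$$\mathbb E[R_T]\ge\frac{d-1}2\big(\log^*T-\log^*(2d)-1\big).$$
*If $\gamma>0$, then $\mathbb E[R_T]\ge\frac{d-1}2\big\lfloor\frac\gamma{2\eta}\log T\big\rfloor$ for all sufficiently large $T$.*

So the logarithmic term that Neu (2015) finds on removing truncation is real, and implicit exploration is its cause. By limiting the size of each estimate, implicit exploration prevents the fast escape described in Section 2. Removing both devices reduces $\log T$ to $\log^*T$.

**Graphs that change.** The graph must be fixed for (1) to hold. For $j=2,\dots,d$, take a block of $d$ rounds in which only arm $j$ loses $1$. During this block, let arm $j$ be isolated and let the other arms form a clique. Until it is played in its block, arm $j$ has probability at least $1/d$. For every learning rate, the regret of exponential weights is therefore at least $(1-1/e)(d-1)=\Omega(\sqrt T)$, although $\alpha=2$ and $L_T^*=0$. Bubeck and Sellke (2020) exhibit a similar failure for Thompson sampling with contexts.

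**Remaining questions.** We do not know whether the factor $\sqrt{mM}$ in (3) is necessary for FPL, or whether FPL can exploit side observations as exponential weights does in (1). All our bounds hold in expectation, and we make no claim about the tails of the regret.

## Appendix A. The proof of Proposition 9

Fix a suboptimal arm $i$ and write $x=\eta\hat L_{t-1,i}$. Both algorithms satisfy $q_{t,i}\ge e^{-x}/d$. For exponential weights, this holds because $W_{t-1}\le d$. For FPL, memorylessness gives
$$q_{t,i}\ge\mathbb P\Big[Z_i\ge x+\max_{j\ne i}Z_j\Big]=e^{-x}/d.$$
Continue the game indefinitely, and let $\tau_n$ be the time of the $n$th play of arm $i$. If $\mathbb E[\tau_n]\le T/2$, Markov's inequality shows that this arm contributes at least $n/2$ to $\mathbb E[R_T]$.

Suppose that $\gamma=0$, and define $b_0=2d$ and $b_{j+1}=e^{b_j}$. We claim that $2de^x\le b_j$ after $j$ plays. This holds for $j=0$. If it holds for $j$, the next play adds at most $\eta de^x\le b_j/2$ to $x$, and $b_je^{b_j/2}\le b_{j+1}$. This proves the claim. Since $b_{j+1}\ge2b_j$, it follows that
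$$\mathbb E[\tau_n]\le\sum_{j<n}b_j/2\le b_n/2.$$
Take $n=\log^*T-\log^*(2d)-1$, which we may assume is positive. Then $\log^*b_n<\log^*T$, so $b_n<T$, and the first bound follows.

If $\gamma>0$, each play adds at most $\eta/\gamma$ to $x$. For $n=\lfloor\frac\gamma{2\eta}\log T\rfloor$, this gives $\mathbb E[\tau_n]\le nd\sqrt T$, which is at most $T/2$ for large $T$. ∎
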